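# When Tangent Matrices Give Locally Smooth Selections of a Convex Control Region

Claude

*Autonomous unpublished manuscript*

The discrete maximum principle for systems with state-dependent control region assumes a continuously differentiable selection through every point of the graph of the region. We ask whether a first-order condition is enough: through every point of the graph there passes an affine map, of uniformly bounded slope, which leaves the region by at most $|h|\,\omega(|h|)$ when the state changes by $h$. Consider closed convex regions, $n$ state variables, $m$ control variables and a concave modulus $\omega$. The answer is positive exactly when $n=1$, or when $\omega$ satisfies the Dini condition and either $n=2$ or $m=1$. In these cases every tangent matrix is the derivative of a smooth selection. In each remaining case we construct a compact convex region which satisfies the condition and has no continuously differentiable selection near a certain point.

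## 1. INTRODUCTION

Doležal [1] extended the mathematical programming approach of Canon, Cullum and Polak [2] to discrete systems whose control region $U(x)\subset E^m$ depends on the state $x\in E^n$. His central assumption is that a locally smooth selection passes through every point of the graph of $U$. It goes back to the programs of Hestenes [3] and the local sections of Boltyanskii [4]. In [1] it is verified for constant regions and for regions given by constraints with independent gradients. It is also stressed there that the method needs no interior points.

The optimality conditions of [1] retain only one matrix from each selection, namely its derivative at the optimal state. It is natural to ask whether the assumption can itself be tested on such matrices. For a single-valued $U$ it can: a function approximated to first order by affine maps, uniformly at all points, is continuously differentiable. This is the classical converse of Taylor's theorem. The difficulty with a multivalued $U$ is that the dimension of $U(x)$ may change, and tangent matrices at neighbouring points may then be unrelated.

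Lipschitz selections and parametrizations of convex-valued mappings are well understood [5, Chapter 9]. Dentcheva [6] constructed selections with directional differentiability properties. Cannarsa and Wolenski [7] drew attention to the difficulty of recognizing smoothly parametrizable mappings. General criteria for smooth selections were obtained by Fefferman, Israel and Luli [8] and by Jiang, Luli and O'Neill [9]. They require compatible Taylor polynomials at many points simultaneously, and in [9] an iterated refinement of these polynomials. They do not say when a test with a single affine map at each point suffices, and we know of no earlier treatment of that question.

We answer it for closed convex regions, for all $n$ and $m$ and every concave modulus. Section 2 recalls the theorem of [9], which is our only deep tool. Section 3 formulates the assumptions. In Section 4 we show that, in the cases listed in the abstract and in two further situations, no tangent is lost under the refinement of [9]. Section 5 contains the counterexamples. The one with three states and two controls has an error of order $|h|^2$.

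## 2. PRELIMINARY RESULTS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(y,r)$ for a closed ball and $d(u,\Omega)$ for the distance from a point to a set. For convex $\Omega$ this distance is a convex function of $u$. The derivative of an affine map $P$ is denoted by $P'$. Smooth means continuously differentiable.

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. It is a *Dini modulus* if $\int_0^1\omega(s)s^{-1}\,ds<\infty$.

For every modulus, $\omega$ is subadditive and $\omega(s)/s$ is nonincreasing.

**Definition 2.** Let $U$ be a multivalued mapping on an open set $X\subset E^n$ with values in $E^m$. An affine map $P$ is a *tangent* at $x$ if $P(x)\in U(x)$ and
$$d(P(z),U(z))=o(|z-x|)\qquad\text{as } z\to x .$$
We then call $P'$ a *tangent matrix* at $(x,P(x))$.

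The derivative of a smooth selection is always a tangent matrix. For the opposite direction we use the following consequence of [9].

**Proposition 1.** Let $Y\subset E^n$ be a closed ball and let $U(x)\subset E^m$, $x\in Y$, be closed and convex. For each $x\in Y$ let $\Gamma(x)$ be a nonempty set of affine maps $P$ with $P(x)\in U(x)$.

Suppose that for every $x_0\in Y$, $P_0\in\Gamma(x_0)$, $k\ge1$ and $\gamma>0$ there is a neighbourhood of $x_0$ with the following property. For any distinct points $x_1,\dots,x_k\in Y\setminus\{x_0\}$ in it, there are $P_i\in\Gamma(x_i)$ such that
$$|P_i(x_j)-P_j(x_j)|\le\gamma|x_i-x_j|,\qquad \|P_i'-P_j'\|\le\gamma,\qquad 0\le i,j\le k. \tag{2.1}$$

Then for every $\bar x\in Y$ and $\bar P\in\Gamma(\bar x)$ there is a smooth map $u:E^n\to E^m$ with $u(x)\in U(x)$ on $Y$ whose first-order Taylor polynomial at $\bar x$ is $\bar P$.

*Proof.* By [9, Theorem 1.5], a bundle arising from a closed, regular, $(C,1)$-convex shape field has a smooth section if and only if its iterated Glaeser refinements have nonempty fibres. By [9, Lemma 2.1], the sets $\{P: P(x)\in U(x)\}$ form such a bundle. This remains true if the fibre over $\bar x$ is replaced by $\{\bar P\}$: the regularity conditions concern only the size of the jets, and the convexity condition is trivial for a single jet.

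Our hypothesis says that $\Gamma$, with the same replacement, is its own Glaeser refinement. Refinement preserves inclusions, so $\Gamma$ lies in every refinement of the larger bundle. □

## 3. STATE-DEPENDENT CONTROL REGIONS

The problem studied in [1] is to minimize $\sum_{k=0}^{K-1}h_k(x_k,u_k)$ subject to
$$x_{k+1}=f_k(x_k,u_k),\qquad u_k\in U_k(x_k),\qquad x_k\in A_k. \tag{3.1}$$
Assumptions 1–3 of [1] require smooth $f_k$ and $h_k$, directional convexity of the sets $(h_k,f_k)(x,U_k(x))$, and conical approximations of the first kind to the sets $A_k$. The fourth assumption concerns each region separately, so we omit the index $k$.

**Assumption S.** For every $\bar x\in X$ and $\bar u\in U(\bar x)$ there is a smooth function $u$ on a neighbourhood of $\bar x$ with $u(\bar x)=\bar u$ and $u(x)\in U(x)$.

We compare it with the following condition.

**Assumption T.** The sets $U(x)$, $x\in X$, are nonempty, closed and convex. There are a constant $L$ and a modulus $\omega$ such that for every $x\in X$ and $u\in U(x)$ some affine map $P$ satisfies
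$$P(x)=u,\qquad \|P'\|\le L,\qquad d(P(z),U(z))\le|z-x|\,\omega(|z-x|)\quad\text{for all } z\in X. \tag{3.2}$$

Such a map will be called a *uniform tangent* at $x$ through $u$. For given $x$ and $u$, (3.2) is a convex feasibility problem in the single matrix $P'$. For compact values it suffices to check it at extreme points of $U(x)$. No relation between the matrices at different points is required.

For closed convex regions, Assumption T holds locally whenever the selections in Assumption S have a common domain and uniformly bounded, equicontinuous derivatives. Some uniformity is unavoidable, because a differentiable function need not be smooth.

From now on Assumption T is in force. After shrinking $X$ and enlarging $L$, it gives
$$d(b,U(z))\le 2L|z-y|\qquad\text{for } b\in U(y). \tag{3.3}$$
Let $T_y$ be the linear space parallel to the affine hull of $U(y)$. The next two propositions allow us to change the slope of an affine map in the directions of $T_y$.

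**Proposition 2.** Let $B(y,\rho)\subset X$, and let $P$ be affine with $d(P(z),U(z))\le\delta$ on this ball. Let $b_l,\tilde b_l\in U(y)$ be finitely many points, and let $\lambda_l$ be row vectors with $\sigma=2\rho\sum|\lambda_l|\le1$. Then there is an affine map $\tilde P$ such that
$$\tilde P'=(1-\sigma)P'+\sum(b_l-\tilde b_l)\lambda_l,\qquad \tilde P(y)=P(y)+\rho\sum|\lambda_l|\,\big(b_l+\tilde b_l-2P(y)\big),$$
and $d(\tilde P(z),U(z))\le\delta+2L\sigma\rho$ on $B(y,\rho)$.

*Proof.* Put
$$\tilde P(z)=(1-\sigma)P(z)+\sum\Big[\big(\rho|\lambda_l|+\lambda_l(z-y)\big)b_l+\big(\rho|\lambda_l|-\lambda_l(z-y)\big)\tilde b_l\Big].$$
On $B(y,\rho)$ this is a convex combination of $P(z)$ and the points $b_l,\tilde b_l$. Apply (3.3) and the convexity of the distance. □

**Proposition 3.** Let $P$ be a tangent at $y$ and let $Z$ be a matrix with range in $T_y$. Then there are tangents at $y$ whose value at $y$ and derivative are arbitrarily close to $P(y)$ and $P'+Z$, respectively.

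*Proof.* Let $c$ lie in the relative interior of $U(y)$, let $Q$ be a uniform tangent at $y$ through $c$, and let $0<\theta<1$. Choose $R$ so large that $b=c+Zh/(\theta R|h|)$ lies in $U(y)$ for all $h\ne0$. With $\tau=R|h|$ we have
$$Q(y+h)+Zh/\theta=(1-\tau)Q(y+h)+\tau b+\tau Q'h .$$
By (3.3), the right side lies within $o(|h|)$ of $U(y+h)$. Hence $Q+\theta^{-1}Z(\cdot-y)$ is a tangent at $y$. By convexity, so is $(1-\theta)P+\theta Q+Z(\cdot-y)$. Let $\theta\to0$. □

## 4. CONSTRUCTION OF LOCALLY SMOOTH SELECTIONS

We fix a point $\bar x\in X$ at which one of the following conditions holds:

- (A) $n=1$;
- (B) $\dim U(x)$ is constant near $\bar x$;
- (C) $\omega$ is a Dini modulus and $n=2$;
- (D) $\omega$ is a Dini modulus and $\dim U(\bar x)\ge m-1$.

Condition (D) covers every problem with a scalar control and a Dini modulus. Our aim is to verify (2.1) for tangents.

**Normalization.** Let $\bar P$ be any tangent at $\bar x$. Translating the state and subtracting $\bar P$ from $U$, we may suppose that $\bar x=0$ and $\bar P=0$. This changes only $L$. Then $0\in U(0)$, and
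$$\nu(s)=\sup_{0<|z|\le s}\frac{d(0,U(z))}{|z|}\to0\qquad\text{as } s\to0 .$$

Let $\pi$ be the orthogonal projection onto $T_0^\perp$. Choose a basis $a_1,\dots,a_q$ of $T_0$ consisting of points of $U(0)$, and put $a_0=0$. By (3.3) there are $a_l(y)\in U(y)$ with
$$|a_l(y)-a_l|\le2L|y|,\qquad l=0,\dots,q. \tag{4.1}$$
In this section $C$ denotes constants that depend only on $n$, $m$, $L$ and this basis.

For small $y$ the vectors $a_l(y)-a_0(y)$, $l\ge1$, are independent, so $\dim U(y)\ge q$. In case (B) they span $T_y$, and therefore
$$|\pi v|\le C|y|\,|v|\qquad\text{for } v\in T_y. \tag{4.2}$$

**Definition 3.** We call $(y,r,u)$ an *$\varepsilon$-triple* if
$$0<r\le|y|\le\varepsilon,\qquad |u|\le\varepsilon|y|,\qquad d(u,U(z))\le\varepsilon r\quad\text{for } z\in B(y,r).$$

Thus the constant $u$ is nearly a selection at the scale $r$.

**Passage to a smaller scale.** The main step shows that this property can be carried to any smaller scale, with a loss that does not depend on the ratio of the scales.

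**Proposition 4.** For every $\gamma>0$ there is $\varepsilon>0$ such that every $\varepsilon$-triple $(y,r,u)$ has the following properties.

(a) For every $\rho\in(0,r]$ there is a $\gamma$-triple $(y,\rho,\tilde u)$ with $|\tilde u-u|\le\gamma r$.

(b) There is a tangent $P$ at $y$ with $|P(y)-u|\le\gamma r$ and $\|P'\|\le\gamma$.

*Proof.* Fix a small $\kappa\in(0,1/4)$. Choose $\varepsilon$ so small that the preceding statements apply on $B(0,2\varepsilon)$ and
$$\varepsilon\le\kappa^3,\qquad \omega(2\varepsilon)\le\kappa^2,\qquad \nu(2\varepsilon)\le\kappa .$$
In cases (C) and (D) require also $\int_0^\varepsilon\omega(s)s^{-1}ds\le\kappa$. We prove both assertions with $\gamma=C\kappa$, letting the value $\rho=0$ stand for (b).

If $\rho\ge\kappa^2r$, we may take $\tilde u=u$. So let $0\le\rho<\kappa^2r$. Call an affine map $P$ *acceptable* if
$$|P(y)-u|\le C\kappa r,\qquad \|(I-\pi)P'\|\le C\kappa,$$
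and, in addition,

- for $\rho>0$, $d(P(z),U(z))\le C\kappa\rho$ on $B(y,\rho)$;
- for $\rho=0$, $P$ is a tangent at $y$.

For a fixed constant $C$ the acceptable maps form a convex set. It suffices to find one with $\|\pi P'\|\le C\kappa$. Indeed, this is (b) when $\rho=0$, and it gives (a) with $\tilde u=P(y)$ when $\rho>0$.

*Step 1. An auxiliary map $P_*$ and a matrix $D$.* In cases (A) and (B), let $P_*$ be a uniform tangent at $y$ through the point of $U(y)$ nearest to $u$, and put $D=P_*'$.

In cases (C) and (D), fix a unit vector $e\in E^n$ and put
$$r_i=2^{1-i}\kappa r,\qquad z_i=y+r_ie,\qquad i\ge1 .$$
Let $P_0$ be the constant map $u$. Recursively, let $P_i$ be a uniform tangent at $z_i$ through the point of $U(z_i)$ nearest to $P_{i-1}(z_i)$. Let $b_i$ be the point of $U(y)$ nearest to $P_i(y)$.

Put $\delta_0=\varepsilon r$ and $\delta_i=2r_i\omega(2r_i)$ for $i\ge1$. Then $d(P_i(z),U(z))\le\delta_i$ on $B(y,r_i)$, where $r_0=r$. In particular,
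$$|P_i(z_i)-P_{i-1}(z_i)|\le\delta_{i-1},\qquad |P_i(y)-b_i|\le\delta_i .$$
We also have the identity
$$r_i(P_i'-P_{i-1}')e=(P_i-P_{i-1})(z_i)-(P_i-P_{i-1})(y).$$
It gives first $|P_i(y)-P_{i-1}(y)|\le\delta_{i-1}+2Lr_i$. By summation,
$$|P_i(y)-u|\le C\kappa r,\qquad |b_i-u|\le C\kappa r\qquad\text{for all } i. \tag{4.3}$$
It gives secondly
$$\Big|(P_i'-P_{i-1}')e+\frac{b_i-b_{i-1}}{r_i}\Big|\le\frac{2\delta_{i-1}+\delta_i}{r_i}.$$
The sum of the right sides over $i\ge1$ is at most $2\varepsilon/\kappa+10\sum_i\omega(2r_i)$. This is at most $C\kappa$ by the Dini condition. Hence the matrices
$$D_j=P_j'+\sum_{i=1}^j\frac{(b_i-b_{i-1})\,e^{\mathsf T}}{r_i}$$
satisfy $|D_je|\le C\kappa$. They agree with $P_j'$ on $e^\perp$, so $\|D_j\|\le C$.

If $\rho>0$, let $j$ be the largest index with $r_j\ge\rho/\kappa$, and put $P_*=P_j$, $D=D_j$. Since $r_j<2\rho/\kappa$, we have
$$\delta_j\le4\kappa\rho,\qquad \sum_{i\le j}\rho/r_i\le2\kappa. \tag{4.4}$$
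If $\rho=0$, let $(P_*,D)$ be a limit of a subsequence of $(P_j,D_j)$. Passing to the limit in (3.2) shows that $P_*$ is a uniform tangent at $y$.

In all cases $P_*$ is a uniform tangent at a point of $B(y,\kappa r)$, we have $|P_*(y)-u|\le C\kappa r$, and $D-P_*'$ has range in $T_y$. In cases (C) and (D), moreover,
$$|De|\le C\kappa,\qquad D=P_*'\ \text{ on } e^\perp. \tag{4.5}$$

*Step 2. There is an acceptable $P$ with $\|P'-\pi D\|\le C\kappa$.* Write $(I-\pi)D=\sum_{l=1}^q a_l\lambda_l$ with row vectors $\lambda_l$, $|\lambda_l|\le C$, and put
$$D^*=D+\sum_{l=1}^q\big(a_0(y)-a_l(y)\big)\lambda_l .$$
By (4.1), $\|D^*-\pi D\|\le C\kappa$. The matrix $D^*-P_*'$ has range in $T_y$, so for $\rho=0$ the claim follows from Proposition 3.

For $\rho>0$, apply Proposition 2 to $P_*$. Use the pairs $(a_0(y),a_l(y))$ with the row vectors $\lambda_l$. In cases (C) and (D) use also the pairs $(b_i,b_{i-1})$ with the row vectors $e^{\mathsf T}/r_i$, $i\le j$. We check the resulting map.

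- By (4.4), $\sigma\le4\kappa+C\rho\le C\kappa$. So the new derivative $D^*-\sigma P_*'$ is within $C\kappa$ of $\pi D$.
- The error of $P_*$ on $B(y,\rho)$ is at most $\rho\,\omega(\rho)$ in cases (A), (B), and at most $\delta_j$ in cases (C), (D). So the new error is at most $C\kappa\rho$.
- By (4.3), the value at $y$ changes by at most $C\rho+C\sigma\kappa r\le C\kappa r$.

Thus the resulting map is acceptable.

*Step 3. The normal part of the slope.* Since $U(0)\subset T_0$, (3.2) gives
$$|\pi P_*(0)|\le d(P_*(0),U(0))\le2|y|\,\omega(2|y|)\le C\kappa|y| .$$
Also $|P_*(y)|\le|u|+C\kappa r\le C\kappa|y|$. Subtracting, we obtain
$$|\pi P_*'\,y|\le C\kappa|y|. \tag{4.6}$$

In case (A), (4.6) says that $\|\pi D\|\le C\kappa$. In case (C) choose $e\perp y$. Then (4.5) and (4.6) give the same conclusion, because $e$ and $y$ span $E^2$.

In case (B), let $z\in B(y,|y|)$. The point $P_*(z)$ lies within $\kappa|y|$ of $U(z)$, and $0$ lies within $2\kappa|y|$ of $U(z)$. Hence $P_*(z)$ lies within $3\kappa|y|$ of a vector $v\in T_z$, and $|v|\le C|y|$. By (4.2), $|\pi P_*(z)|\le C\kappa|y|$ on the whole ball. So again $\|\pi D\|\le C\kappa$. In these three cases Step 2 finishes the proof.

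In case (D), $\pi$ has rank at most one. The matrices $\pi P'$ with $P$ acceptable may therefore be regarded as a convex set $G\subset E^n$. By (4.5) and Step 2, for every unit vector $e$ there is $g\in G$ with $|\langle g,e\rangle|\le C\kappa$. Let $g_0$ be the point of least norm in the closure of $G$. If $g_0\ne0$, the choice $e=g_0/|g_0|$ gives $\langle g,e\rangle\ge|g_0|$ on $G$. Hence $|g_0|\le C\kappa$, and an acceptable map of the required kind exists. □

**Finite sets of states.** We now apply Proposition 4 repeatedly.

**Proposition 5.** For every $k$ and $\gamma>0$ there is $\varepsilon>0$ with the following property. If $(y,r,u)$ is an $\varepsilon$-triple and $S\subset B(y,r/4)$ has at most $k$ points, then there are tangents $P_x$ at the points $x\in S$ such that
$$\|P_x'\|\le\gamma,\qquad |P_x(x)-u|\le\gamma r,\qquad |P_x(x)-P_{x'}(x')|\le\gamma|x-x'|\qquad(x,x'\in S).$$

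*Proof.* For $x\in S$, the triple $(x,r/2,u)$ is a $2\varepsilon$-triple. So the case $k=1$ follows from Proposition 4(b).

Let $S$ have $k\ge2$ points and diameter $\Delta$. Let $\varepsilon_1\le\gamma/2$ be given by the induction hypothesis for $k-1$ and $\gamma_1=\gamma/(16k)$. For small $\varepsilon$ there is an $\varepsilon_1$-triple $(y_1,r_1,u_1)$ with
$$S\subset B(y_1,r_1/4),\qquad r_1\le\min(r,8\Delta),\qquad |u_1-u|\le\varepsilon_1r .$$
Indeed, if $8\Delta\ge r$ we keep the given triple. Otherwise we apply Proposition 4(a) to $(x,r/2,u)$, for some $x\in S$, with $\rho=4\Delta$.

The set $S$ splits into two nonempty parts at distance at least $\Delta/k$ from each other. Apply the induction hypothesis to each part, with the triple $(y_1,r_1,u_1)$. For $x$ and $x'$ in different parts,
$$|P_x(x)-P_{x'}(x')|\le2\gamma_1r_1\le16k\gamma_1|x-x'|=\gamma|x-x'| .$$
Finally, $|P_x(x)-u|\le(\gamma_1+\varepsilon_1)r\le\gamma r$. □

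**The selection theorem.** We can now state the positive result.

**Theorem 1.** Let $U$ satisfy Assumption T, and let one of the conditions (A)–(D) hold at $\bar x$. Then for every $\bar u\in U(\bar x)$ and every tangent matrix $W$ at $(\bar x,\bar u)$ there is a smooth selection $u$ of $U$ near $\bar x$ with
$$u(\bar x)=\bar u,\qquad \frac{\partial u}{\partial x}(\bar x)=W .$$
In particular, if one of (A)–(D) holds at every point of $X$, then Assumption S is satisfied.

*Proof.* The dimension of $U(x)$ is lower semicontinuous by (4.1). Hence the same condition holds at every point of a small closed ball $Y$ centred at $\bar x$. Let $\Gamma(x)$ be the set of all tangents at $x$. We verify the hypothesis of Proposition 1 at $x_0\in Y$ and $P_0\in\Gamma(x_0)$, normalized as above so that $x_0=0$ and $P_0=0$.

Given $k$ and $\gamma$, take $\varepsilon$ from Proposition 5. For all sufficiently small $y\ne0$, the triple $(y,|y|,0)$ is an $\varepsilon$-triple. Let $S$ consist of $k$ nonzero points close to the origin. Join $x,x'\in S$ by an edge when
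$$|x-x'|\le\max(|x|,|x'|)/(10k).$$
A connected component lies in $B(y,|y|/10)$, where $y$ is its point of largest norm. Apply Proposition 5 to each component with the triple $(y,|y|,0)$.

The resulting tangents satisfy $\|P_x'\|\le\gamma$ and $|P_x(x)|\le2\gamma|x|$. For $x$ and $x'$ in different components,
$$|P_x(x)-P_{x'}(x')|\le4\gamma\max(|x|,|x'|)\le40k\gamma|x-x'| .$$
Together with the estimates within components, this gives (2.1) with $(40k+2)\gamma$ in place of $\gamma$. Since $\gamma$ is arbitrary, Proposition 1 applies. The last assertion follows because Assumption T provides a tangent through every point of the graph. □

**Corollary 1.** Let problem (3.1) satisfy Assumptions 1–3 of [1]. Suppose that, near every point of $E^n$, each $U_k$ satisfies Assumption T and one of (A)–(D). Let $(\hat x,\hat u)$ be an optimal process, and let $W_k$ be arbitrary tangent matrices of $U_k$ at $(\hat x_k,\hat u_k)$.

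Then there are $\mu\le0$ and row vectors $\lambda_1,\dots,\lambda_K$, not all zero, and vectors $\beta_k$ in the dual cones of the conical approximations to $A_k$, with the following properties. The Hamiltonian $H_{k+1}=\mu h_k+\lambda_{k+1}f_k$, taken at $x=\hat x_k$, attains its maximum over $U_k(\hat x_k)$ at $\hat u_k$. Moreover, with $\lambda_0=0$,
$$\lambda_k=\frac{\partial H_{k+1}}{\partial x}(\hat x_k,\hat u_k)+\frac{\partial H_{k+1}}{\partial u}(\hat x_k,\hat u_k)\,W_k-\beta_k\quad(0\le k<K),\qquad \lambda_K=-\beta_K .$$

*Proof.* By Theorem 1, Assumption 4 of [1] holds, and each $W_k$ is the derivative of a locally smooth selection. Apply [1, Theorem 3] with these selections. □

**Remark 1.** Estimate (4.6) controls the slope in the direction of the base point without any Dini condition. The chain in Step 1 controls one more direction, at the price of that condition. We show next that these two limitations belong to the problem and not only to the proof.

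## 5. EXAMPLES

Both constructions place small obstructions along a line. Fix a twice continuously differentiable function $\varphi$ with support in $(1,2)$, with $0\le\varphi\le1$ and $\varphi(3/2)=1$. For $j\ge1$ put
$$\varphi_j(t)=\varphi(2^jt),\qquad I_j=[2^{-j},2^{1-j}],\qquad t_j=3\cdot2^{-j-1}.$$
States are written as $x=(z,t)$. All estimates are made on a fixed bounded set, and the constants $C$ do not depend on $j$.

**Two states, one control and a modulus which is not Dini.** For such a modulus, $\omega(s)/s\to\infty$ as $s\to0$. Choose $r_j\le4^{-j}$ with
$$2^jr_j\le\omega(r_j)\le1. \tag{5.1}$$
Since the Dini integral diverges, there is a smooth function $\chi_j$ with compact support in $(0,r_j)$ such that
$$0\le\chi_j\le1,\qquad |\chi_j'(s)|\le C/s,\qquad \int_0^\infty\chi_j(s)\,\omega(s)s^{-1}\,ds=1 .$$
To obtain it, take a sufficiently long cut-off function of $\log s$ and multiply it by a constant not exceeding one. For $z\in E^1$ put
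$$\theta_j(s)=\int_0^s\chi_j(\tau)\,\omega(\tau)\tau^{-1}d\tau,\qquad g_j(z)=z\,\theta_j(|z|),$$
$$V_j(z)=[0,1]\,g_j(z),\qquad V(z)=[0,1]\,z .$$
Then $g_j=0$ near $0$, and $|z-g_j(z)|\le r_j$ everywhere. Also $g_j'(z)=\theta_j(|z|)+\chi_j(|z|)\omega(|z|)$, which lies in $[0,2]$.

Let $\ell$ be the tangent line to $g_j$ at $z$. We claim that, with $s=|z'-z|$,
$$d(\ell(z'),V_j(z'))\le Cs\,\omega(s). \tag{5.2}$$
For $z=0$ this is trivial, and by symmetry we may take $z>0$.

If $s\le z/2$, the oscillation of $g_j'$ between $z$ and $z'$ is at most $Cs\,\omega(z)/z+\omega(s)\le C\omega(s)$. This gives (5.2).

If $s>z/2$, then $\ell(z')$ differs from $\theta_j(z)z'$ by at most $s\,\omega(z)\le2s\,\omega(s)$. The point $\theta_j(z)z'$ lies in $V_j(z')$ if $|z'|\ge z$ or $z'=0$. Otherwise its distance from $V_j(z')$ is at most
$$|z'|\,\omega(z)\log(z/|z'|)\le z\,\omega(z)\le4s\,\omega(s).$$
This proves (5.2).

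For even $j$ define
$$U^j(z,t)=(1-\varphi_j(t))\,V(z)+\varphi_j(t)\,V_j(z).$$
For odd $j$ let $U^j(z,t)$ be the image of this interval under $u\mapsto z-u$.

We check Assumption T for $U^j$, with the modulus $C\omega$. By symmetry we may take $j$ even, and it suffices to consider the two end points. The end point $0$ is itself a selection. Through the other end point take
$$P(z',t')=(1-\varphi_j(t))z'+\varphi_j(t)\ell(z')-\varphi_j'(t)(t'-t)\big(z-g_j(z)\big).$$
Its slope is bounded independently of $j$. Let $s=|x'-x|$.

If $s\ge r_j$, the sum of the first two terms lies within $Cs\,\omega(s)$ of $U^j(z',t)$, by (5.2). The last term, and the Hausdorff distance between $U^j(z',t)$ and $U^j(z',t')$, are at most $C2^jr_js$. By (5.1) this is at most $Cs\,\omega(s)$.

If $s<r_j$, compare $P(x')$ with $(1-\varphi_j(t'))z'+\varphi_j(t')\ell(z')$, which lies within $Cs\,\omega(s)$ of $U^j(x')$. The difference is at most $C(2^j+4^jr_j)s^2\le C2^js^2$. By (5.1), $2^js\le s\,\omega(r_j)/r_j\le\omega(s)$. Thus the required estimate holds in both cases.

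Now put $U(z,t)=U^j(z,t)$ for $t\in I_j$, and $U(z,t)=V(z)$ for all other $t$. If $t'\in I_i$ and $t$ is not interior to $I_i$, the Hausdorff distance between $U(z',t')$ and $V(z')$ is at most
$$r_i\varphi_i(t')\le C4^ir_i|t'-t|^2\le C|t'-t|^2 .$$
Since $U^j=V$ for $t'\notin I_j$, the uniform tangents of $U^j$ and of $V$ serve also for $U$, with a modulus $C\omega$.

For $z$ near $0$, the set $U(z,t_j)$ equals $\{0\}$ when $j$ is even and $\{z\}$ when $j$ is odd. For a smooth selection, $\partial u/\partial z$ at $(0,t_j)$ would therefore be alternately $0$ and $1$. Hence $U$ has no smooth selection on any neighbourhood of the origin.

**Three states and two controls.** Now let $z\in E^2$. Call a region on $E^3$ with compact convex values in $E^2$ *regular* if it satisfies Assumption T on every open ball, with a modulus of the form $Ms$. A regular region is bounded and Lipschitz in the Hausdorff metric on bounded sets. For a selection $u$, let $u_z$ be the $2\times2$ matrix of its derivatives in $z$.

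The following proposition combines two regions which have a common degenerate limit.

**Proposition 6.** Let $U_1,U_2$ be regular. For $i=1,2$ let $G_i(s)$ and $R_i(s)$ be $2\times2$ matrices which depend affinely on $s$ and are invertible for $s>0$. Suppose that
$$V(z)=G_i(0)\,U_i(R_i(0)z,\,0)$$
does not depend on $i$.

Then there is a regular region $U$ with $U(z,0)=V(z)$ and the following property. If $u$ is a smooth selection of $U$ near the origin, then for each $i=1,2$ the matrix $u_z(0)$ is a limit of matrices
$$G_i(s)\,v_z(0)\,R_i(s),$$
where $s>0$ and $v$ is a smooth selection of $U_i$ near the origin.

*Proof.* Put $\eta(t)=\sum_j4^{-j}\varphi_j(t)$. This function has a Lipschitz derivative, and $\eta=\eta'=0$ outside the interiors of the intervals $I_j$. Let $i=1$ for odd $j$ and $i=2$ for even $j$. On all of $E^3$ define
$$\Phi_j(z,t)=\big(R_i(\eta(t))z,\ \eta(t)(t-t_j)\big),\qquad U^j(x)=G_i(\eta(t))\,U_i(\Phi_j(x)).$$
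Put $U=U^j$ for $t\in I_j$, and $U=V$ for all other $t$. The definitions agree where $\eta=0$.

Each $U^j$ is regular, with constants independent of $j$. Indeed, let $P$ be a uniform tangent of $U_i$ at $\Phi_j(x)$. The map $x'\mapsto G_i(\eta(t'))P(\Phi_j(x'))$ has a bounded Lipschitz derivative and stays within $C|x'-x|^2$ of $U^j(x')$. Its first-order Taylor polynomial at $x$ is the required tangent.

Furthermore, every $U^j(z',t')$ lies within Hausdorff distance $C\eta(t')$ of $V(z')$. If $t$ and $t'$ do not belong to a common interval $I_j$, then $\eta$ and $\eta'$ vanish at some point between them, so $\eta(t')\le C|t'-t|^2$. Hence the tangents of the regions $U^j$ serve also for $U$, and $U$ is regular.

Finally, $\Phi_j$ maps a neighbourhood of $(0,t_j)$ diffeomorphically onto a neighbourhood of the origin. For large $j$, the map $v=(G_i(\eta)^{-1}u)\circ\Phi_j^{-1}$ is therefore a smooth selection of $U_i$ near the origin, and
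$$u_z(0,t_j)=G_i(4^{-j})\,v_z(0)\,R_i(4^{-j}).$$
Let $j\to\infty$ through odd and through even values. □

We start from two different convex sets of matrices which act in the same way on every vector. That the action does not determine the set is familiar from the theory of fans [10]. On $E^3$ define Euclidean norms $N_\pm$ and functions $F_\pm$ by
$$N_\pm(\xi)^2=\xi_1^2+\xi_2^2+4\xi_3^2\mp2\xi_1\xi_3,\qquad F_\pm=N_\pm+\delta\Big(\frac{4\xi_1^3}{N_\pm^2}-3\xi_1\Big),\qquad F_\pm(0)=0 .$$
Away from the origin, the Hessian of $N_\pm$ is positive definite transversally to the radial direction. The perturbation is infinitely differentiable there and positively homogeneous of degree one. Hence, for a small $\delta>0$, which we now fix, both $F_\pm$ are convex. They are the support functions of compact convex sets $\mathscr A_\pm\subset E^3$.

Define
$$U_\pm(z,t)=\Big\{\big(\alpha_1z_1+\alpha_2(z_2-t^2),\ \ \alpha_2(t^2\pm z_1)+\alpha_3z_2\big):\ \alpha\in\mathscr A_\pm\Big\}.$$
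These regions are regular, since each fixed $\alpha$ gives a polynomial selection.

The support function of $U_\pm(z,0)$ at $p\in E^2$ equals $F_\pm(p_1z_1,\ p_1z_2\pm p_2z_1,\ p_2z_2)$. At this argument
$$N_\pm^2=p_1^2z_1^2+p_1^2z_2^2+p_2^2z_1^2+4p_2^2z_2^2$$
for either sign. Therefore $U_+(z,0)=U_-(z,0)$. Taking $p=(\pm1,0)$, we find that the projection of this set onto the first axis is
$$\Sigma(z)=[-\psi(-z),\psi(z)],\qquad \psi(z)=|z|(1+\delta\cos3\vartheta),$$
where $\vartheta$ is the polar angle of $z$. We need two properties of $\Sigma$. It is invariant under the rotation $\Theta$ through $120^\circ$, and
$$\Sigma(z_1,0)=\delta z_1+[-1,1]\,z_1. \tag{5.3}$$

Let $u=(u^1,u^2)$ be a smooth selection of $U_\pm$ near the origin. The definition of $U_\pm$ gives
$$u^1(0,t^2,t)=0,\qquad u^2(\mp t^2,0,t)=0,\qquad u^1(0,0,t)+u^2(0,0,t)=0 .$$
Subtract the third relation from the sum of the first two, divide by $t^2$, and let $t\to0$. By the continuity of the derivatives,
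$$\frac{\partial u^1}{\partial z_2}(0)=\pm\frac{\partial u^2}{\partial z_1}(0). \tag{5.4}$$

We now apply Proposition 6 three times.

(1) Take $U_1=U_+$, $U_2=U_-$ and $G_i=R_i=I$. Call the resulting region $U^{(1)}$. Its smooth selections satisfy (5.4) with both signs, so $\partial u^1/\partial z_2=0$ at the origin.

(2) Take $U_1=U_2=U^{(1)}$, $G_i(s)=\operatorname{diag}(1,s)$, $R_1=I$ and $R_2=\Theta$. The common limit is $\Sigma(z)\times\{0\}$. Call the resulting region $U^{(2)}$. For each of its smooth selections, the first row of $u_z(0)$ annihilates both $e_2=(0,1)^{\mathsf T}$ and $\Theta^{-1}e_2$. This row is therefore zero.

(3) Take $U_1(z,t)=U^{(2)}(z,t)-(\delta z_1,0)$ and $U_2=-U_1$, with $G_i=I$ and $R_i(s)=\operatorname{diag}(1,s)$. By (5.3), the common limit is $[-1,1]z_1\times\{0\}$. At the origin, smooth selections of $U_1$ have $\partial v^1/\partial z_1=-\delta$, and those of $U_2$ have $\partial v^1/\partial z_1=\delta$. A smooth selection of the resulting regular region would have both values for this derivative.

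Hence the last region has no smooth selection on any neighbourhood of the origin.

**The complete answer.** Combining the examples with Theorem 1 gives the following result.

**Theorem 2.** Let $n,m\ge1$ and let $\omega$ be a modulus. Consider all regions with values in $E^m$, defined on open subsets of $E^n$, which satisfy Assumption T with this modulus. The following statements are equivalent.

(a) Every such region satisfies Assumption S.

(b) For every such region, every tangent matrix is the derivative of a locally smooth selection through the given point.

(c) Either $n=1$, or $\omega$ is a Dini modulus and $n=2$ or $m=1$.

If (c) fails, there is such a region on the open unit ball, with compact values, which has no smooth selection on any neighbourhood of the origin.

*Proof.* Theorem 1 shows that (c) implies (b), and (b) implies (a) because uniform tangents exist.

If (c) fails, then either $n\ge2$ and $\omega$ is not Dini, or $n\ge3$ and $m\ge2$. Take the first or the second example, respectively. Add state variables on which the region does not depend, and control components equal to zero. Since $s\le C\omega(s)$ on $[0,2]$, the resulting region satisfies Assumption T on the unit ball with a modulus $C\omega$. Multiplying its values by a small positive constant gives the modulus $\omega$. A smooth selection near the origin would restrict to one for the original example, which is impossible. □

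**Remark 2.** The examples show that the selection assumption of [1] can fail. They are not counterexamples to the maximum principle itself.

## 6. CONCLUSIONS

For closed convex control regions, uniform tangency can replace the assumption of a locally smooth selection precisely in the cases of Theorem 2(c). In every dimension it can also do so when the dimension of the region is constant, and, for a Dini modulus, when the region has codimension at most one. In all these cases the matrices available for the adjoint equation of [1] are exactly the tangent matrices, and neither interior points nor independent constraint gradients are needed. Theorem 1 gives no estimate for the continuity of the derivative of the selection.

Outside the cases of Theorem 2(c), uniform tangency alone does not guarantee even one smooth selection near a given state. With three states and two controls this happens already for an error quadratic in the change of the state.

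## REFERENCES

[1] J. Doležal: Necessary optimality conditions for discrete systems with state-dependent control region. Kybernetika *11* (1975), 6, 423–450.

[2] M. D. Canon, C. D. Cullum, E. Polak: Theory of Optimal Control and Mathematical Programming. McGraw-Hill, New York 1970.

[3] M. R. Hestenes: Calculus of Variations and Optimal Control Theory. Wiley, New York 1966.

[4] V. G. Boltyanskii: Optimal Control of Discrete Systems (in Russian). Nauka, Moscow 1973.

[5] J.-P. Aubin, H. Frankowska: Set-Valued Analysis. Birkhäuser, Boston 1990.

[6] D. Dentcheva: Differentiable selections and Castaing representations of multifunctions. J. Math. Anal. Appl. *223* (1998), 371–396.

[7] P. Cannarsa, P. R. Wolenski: Semiconcavity of the value function for a class of differential inclusions. Discrete Contin. Dyn. Syst. *29* (2011), 453–466.

[8] C. Fefferman, A. Israel, G. K. Luli: Finiteness principles for smooth selection. Geom. Funct. Anal. *26* (2016), 422–477.

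[9] F. Jiang, G. K. Luli, K. O'Neill: Smooth selection for infinite sets. Adv. Math. *407* (2022), 108566. Statement numbers refer to arXiv:2109.04905.

[10] A. D. Ioffe: Nonsmooth analysis: differential calculus of nondifferentiable mappings. Trans. Amer. Math. Soc. *266* (1981), 1–56.
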